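# Possible and necessary optimality under interval and fuzzy weights: a complexity classification for finite constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems in which every variable receives one of finitely many labels, the constraints come from a fixed finite language, and every variable–label pair is an element with its own weight. The weights of some designated labels are only known to lie in intervals. Assuming P ≠ NP, we determine for every language and every set of uncertain labels whether the possible and the necessary optimality of an element can be decided in polynomial time. When the deterministic problem is polynomially solvable, exactly three cases occur. In the first, two extreme configurations give the whole deviation interval. In the second, necessary optimality is easy and possible optimality is strongly NP-complete. In the third, both are hard. A decidable condition on four pairs of labels separates the cases. We also classify the problems with two labels and hard constraints in which every variable occurs at most twice, and we transfer the results to fuzzy weights.

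*Keywords:* Interval; Possible optimality; Necessary optimality; Valued constraint satisfaction; Computational complexity

## 1 Introduction

In many combinatorial optimization problems a solution is a set of elements, and the element weights are not known precisely. If each weight is given as an interval, then an element is *possibly optimal* when it belongs to an optimal solution for some choice of the weights. It is *necessarily optimal* when this holds for every choice. Kasperski and Zieliński [14] expressed both properties through the *deviation interval* of an element, and they observed that the difficulty of computing it varies from one problem to another.

The known results concern particular structures. Possible optimality is NP-complete for longest paths in acyclic digraphs [1], and for shortest paths, assignments and cuts [14, 16]. It is polynomially decidable for matroids [13, 16], for paths in series-parallel graphs [4] and for closure problems [16]. Necessary optimality is polynomially decidable for paths in acyclic digraphs [7], so the two notions can differ in complexity. Grüne et al. [11] have recently proved that possible optimality is $\Sigma_2^p$-complete for a large class of NP-hard problems. None of these results says which *easy* problems stay easy under interval weights.

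In this paper we answer this question for all problems defined by a finite language of local constraints, with a separate weight for every variable–label pair. This is the class of conservative valued constraint satisfaction problems. It contains closure, cut, metric labeling and minimum cost homomorphism problems over any fixed label set. Its deterministic complexity was classified by Kolmogorov and Živný [15].

We show that uncertainty adds a single kind of obstacle, a relation of four pairs that we call a *fork*. Suppose that P ≠ NP and that the deterministic problem is polynomially solvable. If the language cannot produce a fork at an uncertain label, then the deviation of an element is monotone in every uncertain weight. If it can, then possible optimality is strongly NP-complete. A special type of fork plays the same role for necessary optimality (Theorem 2). Thus, in this class, whenever any polynomial algorithm exists, it is enough to inspect a constant number of extreme configurations. Moreover, necessary optimality is easy whenever possible optimality is, but not conversely.

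We use the criterion to give an explicit classification of the minimum cost homomorphism problems for undirected graphs (Theorem 3). We then classify the problems of selecting edges of a graph under constraints at its nodes, such as matching and factor problems (Theorem 4).

Several of our tools are known. The analysis of substitutes and complements goes back to Topkis [18] and to Gale and Politof [9]. Inequalities on $2\times2$ submatrices of expressible cost functions are central in [15], and the use of sets of optimal solutions as constraints is standard (see [8]).

Section 2 describes the deterministic problems. Section 3 contains the classification for interval weights and its applications. Fuzzy weights are treated in Section 4. **Throughout the paper we assume that P ≠ NP.**

## 2 Deterministic problems with local constraints

Let $D$ be a finite set of *labels*. A *cost function* is a mapping $D^r\to\mathbb Q_{\ge0}\cup\{\infty\}$. A cost function with values in $\{0,\infty\}$ is a *relation*, and we identify it with its set of zeros. A *language* $\mathcal L$ is a finite set of cost functions.

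An instance of problem $\mathcal P(\mathcal L)$ has a set $V$ of variables and a list of constraints. Each constraint applies a function of $\mathcal L$ to a tuple of variables, and repetitions are allowed. The set of *elements* is $E=V\times D$, and each element $e$ has a weight $w_e$. We identify a labeling of $V$ with the corresponding set $X\subseteq E$. It is a *feasible solution* if the total cost $C(X)$ of the constraints is finite. We wish to minimize
$$F(X,\mathbf w)=C(X)+\sum_{e\in X}w_e .$$
If $\mathcal L$ consists of relations, this is the linear objective of [14]. We allow negative weights. This loses nothing, because adding a constant to all labels of one variable does not affect optimality. Labels can be forbidden or forced by means of large weights.

**Theorem 1** ([15]). *For every language $\mathcal L$, problem $\mathcal P(\mathcal L)$ is either polynomially solvable or NP-hard.*

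In the first case we call $\mathcal L$ *tractable*.

Take a feasible instance with rational weights and distinct variables $x_1,\dots,x_r$. The tuples of labels that these variables take in the optimal solutions form a relation. We say that $\mathcal L$ *induces* this relation.

For two distinct variables $x,y$, let $\varphi(p,q)$ be the minimum of $F$ over the labelings with $x=p$ and $y=q$. We call the matrix $\varphi$ a *table* of $\mathcal L$. Its *support* is the set of positions of its finite entries, and the positions of its smallest entries form an induced relation. We will use the following operations.

- The sum of two tables is a table, provided that it has a finite entry: glue the two instances at $x$ and $y$.
- A constant can be added to any row or column, by changing one weight.
- When forming an induced relation, we may discard rows and columns, by adding large constants to them.

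## 3 Interval problems with local constraints

Fix a set $U\subseteq D$ of *uncertain labels*. The weight of an element $e=(v,a)$ now lies in an interval $[\underline w_e,\overline w_e]$ with rational endpoints, which must be a single point unless $a\in U$. The choice $U=D$ allows every weight to be uncertain. The product $\Gamma$ of the intervals is the set of *configurations*. A configuration is *extreme* if each weight is an endpoint of its interval.

Let $F_f(\mathbf w)$ be the minimum of $F(X,\mathbf w)$ over the solutions containing the element $f$, and let $F^*(\mathbf w)$ be the optimal value. Following [14], we put
$$\delta_f(\mathbf w)=F_f(\mathbf w)-F^*(\mathbf w),\qquad \underline\delta_f=\min_{\mathbf w\in\Gamma}\delta_f(\mathbf w),\qquad \overline\delta_f=\max_{\mathbf w\in\Gamma}\delta_f(\mathbf w).$$
The *deviation interval* of $f$ is $[\underline\delta_f,\overline\delta_f]$. Problem POSS asks whether $\underline\delta_f=0$, and problem NEC asks whether $\overline\delta_f=0$. Both answers are negative if no feasible solution contains $f$. The pair $(\mathcal L,U)$ is fixed and is not a part of the input.

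Let $\mathbf w_X^-$ give the lower bounds to the elements of $X$ and the upper bounds to all other elements. Replacing any $\mathbf w\in\Gamma$ with $\mathbf w_X^-$ does not decrease $F(Y,\mathbf w)-F(X,\mathbf w)$ for any $Y$. So a configuration of this form certifies a positive answer to POSS, or a negative answer to NEC. For a tractable language, POSS is therefore in NP and NEC is in coNP.

If the deterministic problem is NP-hard, then neither POSS nor NEC is polynomially solvable. Indeed, for precise weights both ask whether an element is optimal. We can find an optimal label of one variable, decrease its weight by 1 so that every optimal solution uses it, and proceed to the next variable. This constructs an optimal solution.

The following lemma lets us use induced relations as constraints.

**Lemma 1.** *Fix finitely many relations induced by $\mathcal L$. Any interval instance $I$ over these relations can be transformed in polynomial time into an instance $I'$ over $\mathcal L$ with the same uncertain elements. If $I$ is feasible, then under corresponding configurations its optimal solutions are exactly the restrictions of the optimal solutions of $I'$. Polynomially bounded numerical data remain polynomially bounded.*

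*Proof.* Multiply the intervals of $I$ by a number $\varepsilon>0$. Replace each constraint with a fresh copy of an instance inducing it, and add the precise weights of this copy. There is a constant $\gamma>0$ such that every nonoptimal labeling of a copy costs at least $\gamma$ more than its optimum. Choose $\varepsilon$ with
$$2\varepsilon\sum_e\max\{|\underline w_e|,|\overline w_e|\}<\gamma .$$
Every feasible solution of $I$ extends to a labeling that is optimal in all copies, and such a labeling is cheaper than any labeling that is not. Among the labelings optimal in all copies, the objective is a constant plus $\varepsilon$ times the objective of $I$. □

In particular, a tractable language does not induce an *exclusion relation*
$$\{(p,p),(p,q),(q,p)\},\qquad p\ne q,$$
because this relation expresses the maximum independent set problem.

### 3.1 A characterization of optimality of elements

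A *fork* is a relation of the form
$$\{(a,c),\ (a,d'),\ (b',c),\ (b,d)\},\qquad a\notin\{b,b'\},\quad c\notin\{d,d'\},\quad (b,d)\ne(b',d').\tag{1}$$
Its pairs realize the four ways of using or avoiding the label $a$ in the first coordinate and the label $c$ in the second, but they do not form a rectangle. We call $c$ the *center*. The fork is *narrow* if $b=b'$, and it is *uncertain* if $c\in U$.

Here is our main result.

**Theorem 2.** *Assume P ≠ NP. Let $\mathcal L$ be a tractable language over a finite set $D$, and let $U\subseteq D$.*

*(a) If $\mathcal L$ induces no uncertain fork, then $\delta_f$ is monotone in each uncertain weight. The bounds $\underline\delta_f$ and $\overline\delta_f$ are attained at two opposite extreme configurations, computable in polynomial time. Hence POSS and NEC are polynomially solvable.*

*(b) If $\mathcal L$ induces an uncertain fork but no uncertain narrow fork, then POSS is strongly NP-complete. The bound $\overline\delta_f$ is attained at one of at most $|D|-1$ extreme configurations, computable in polynomial time. Hence NEC is polynomially solvable.*

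*(c) If $\mathcal L$ induces an uncertain narrow fork, then POSS is strongly NP-complete and NEC is strongly coNP-complete.*

*Given $\mathcal L$ and $U$, it is decidable which case holds.*

A fork needs three labels in one of its coordinates. So every tractable language with $|D|=2$ falls under (a), which includes the closure problems of [16].

The other two cases appear already for the cost function $|x-y|$ on $D=\{0,1,2\}$, which is submodular and hence tractable. Forbid $x=1$ and give weight 1 to the labels 0 and 2 of $y$. This induces the narrow fork
$$\{(0,1),(0,0),(2,1),(2,2)\}\tag{2}$$
with center 1. Thus (c) holds if $1\in U$.

Now let $U=\{0,2\}$. The transpose of (2) is a fork with center 0. By submodularity, all induced relations are closed under coordinatewise minimum and maximum. This forces the center of a narrow fork to lie strictly between $d$ and $d'$, so it equals 1. Thus (b) holds.

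### 3.2 The polynomially solvable cases

In this section $\mathcal L$ is tractable. Notice that a strict inequality between sums of table entries requires its left-hand side to be finite.

**Lemma 2.** *Let $\varphi$ and $\psi$ be tables with the same support. If*
$$\varphi(p,c)+\varphi(q,d)<\varphi(p,d)+\varphi(q,c),$$
*then $\varphi+\psi$ satisfies the same strict inequality.*

*Proof.* The left-hand side is finite for both tables. If the right-hand side is infinite, we are done. Otherwise all four entries are finite, and it suffices to show that $\psi$ does not satisfy the opposite strict inequality.

Suppose that it does. Keep only the rows $p,q$ and the columns $c,d$. After shifting rows and columns, $\varphi$ induces $\{(p,c),(p,d),(q,d)\}$ and $\psi$ induces $\{(p,c),(p,d),(q,c)\}$. Impose the first relation on $(x,u)$ and the second on $(y,u)$. Then $(x,y)$ can take every value in $\{p,q\}^2$ except $(q,q)$. By Lemma 1, $\mathcal L$ induces an exclusion relation, a contradiction. □

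Consider the inequalities
$$\varphi(a,c)+\varphi(b,d)<\varphi(a,d)+\varphi(b,c),\tag{3}$$
$$\varphi(a,d')+\varphi(b',c)<\varphi(a,c)+\varphi(b',d').\tag{4}$$
They imply $a\notin\{b,b'\}$ and $c\notin\{d,d'\}$, and they are unaffected by shifting rows and columns.

Let $S\subseteq D^2$. We call $(S,a,b,c)$ *rising* if some table with support $S$ satisfies (3) for some $d$. We call $(S,a,b',c)$ *falling* if some table with support $S$ satisfies (4) for some $d'$. These properties depend only on $\mathcal L$.

**Lemma 3.** *If $(S,a,b,c)$ is rising and $(S,a,b',c)$ is falling, then $\mathcal L$ induces a fork with center $c$. If $b=b'$, then it induces a narrow fork with center $c$.*

*Proof.* By Lemma 2, the sum $\varphi$ of the two witnessing tables satisfies both (3) and (4). Shift the columns $c,d'$ and the row $b'$ so that
$$\varphi(a,c)=\varphi(a,d')=\varphi(b',c)=0 .$$
The two inequalities become
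$$\varphi(b,d)<\varphi(a,d)+\varphi(b,c),\qquad \varphi(b',d')>0.\tag{5}$$

*Case 1: $\varphi(b',d)<\varphi(a,d)$.* By (5), this case always occurs when $b=b'$, and it forces $d\neq d'$. Keep the rows $a,b'$ and the columns $c,d',d$, and shift column $d$ so that $\varphi(b',d)=0$. The entries at $(a,d)$ and $(b',d')$ are positive. The four zeros form a narrow fork with center $c$.

*Case 2: $\varphi(b,d')<\varphi(b,c)$.* By (5), this case always occurs when $d=d'$, and it forces $b\ne b'$. Keep the rows $a,b',b$ and the columns $c,d'$, and shift row $b$ so that $\varphi(b,d')=0$. The entries at $(b,c)$ and $(b',d')$ are positive. The four zeros form a fork with center $c$.

*Case 3: $\varphi(b',d)\ge\varphi(a,d)$ and $\varphi(b,d')\ge\varphi(b,c)$.* Now $b\ne b'$ and $d\ne d'$. By (5), there is a rational $\theta$ with
$$-\varphi(a,d)<\theta<\varphi(b,c)-\varphi(b,d).$$
Add $\theta$ to column $d$ and add $-\varphi(b,d)-\theta$ to row $b$. The entry at $(b,d)$ becomes zero, and the entries at $(a,d)$ and $(b,c)$ become positive. The two inequalities defining this case are preserved, so the entries at $(b',d)$ and $(b,d')$ are positive too. In the rows $a,b',b$ and the columns $c,d',d$, the zeros now form the fork (1), and all other entries are positive. □

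Fix an element $f=(v,a)$ that belongs to some feasible solution. Let $B$ be the set of labels $b\ne a$ that $v$ takes in feasible solutions. If $B$ is empty, then $\delta_f\equiv0$. Otherwise put
$$g_b(\mathbf w)=F_{(v,a)}(\mathbf w)-F_{(v,b)}(\mathbf w),\qquad b\in B,$$
so that
$$\delta_f(\mathbf w)=\max\Big\{0,\ \max_{b\in B}g_b(\mathbf w)\Big\}.\tag{6}$$
For a variable $u\ne v$, let $S_u$ be the set of pairs of labels that $(v,u)$ takes in feasible solutions. This set does not depend on the weights.

**Lemma 4.** *Let $b\in B$, $u\neq v$ and $c\in D$. If $(S_u,a,b,c)$ is not rising, then $g_b$ is nonincreasing in $w_{(u,c)}$. If it is not falling, then $g_b$ is nondecreasing in $w_{(u,c)}$.*

*Proof.* By continuity, we may give all the other weights rational values. Let $\varphi$ be the table of $(v,u)$ for $w_{(u,c)}=0$. Its support is $S_u$. As a function of $t=w_{(u,c)}$,
$$g_b=\min\{\varphi(a,c)+t,\ \alpha\}-\min\{\varphi(b,c)+t,\ \beta\},$$
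where $\alpha=\min_{q\ne c}\varphi(a,q)$ and $\beta=\min_{q\ne c}\varphi(b,q)$. This function is piecewise linear with slopes in $\{-1,0,1\}$.

If it has a piece of slope 1, then $\varphi(a,c)+t<\alpha$ and $\beta<\varphi(b,c)+t$ for some $t$. Adding these inequalities gives (3) for a label $d$ attaining $\beta$.

If it has a piece of slope $-1$, then $\alpha<\varphi(a,c)+t$ and $\varphi(b,c)+t<\beta$ for some $t$. This gives (4) with $b'=b$, for a label $d'$ attaining $\alpha$. □

*Proof of the algorithmic claims of Theorem 2.* The finite lists of rising and falling quadruples depend only on $\mathcal L$, so they can be built into the algorithm. The sets $B$ and $S_u$ are found by solving $O(|V||D|^2)$ deterministic problems. Each $g_b$ is nondecreasing in $w_{(v,a)}$ and nonincreasing in the weights of the other labels of $v$.

Suppose that no uncertain narrow fork is induced. By Lemma 3, no quadruple $(S_u,a,b,c)$ with $c\in U$ is both rising and falling. By Lemma 4, each $g_b$ is monotone in every uncertain weight, in a known direction. We thus know an extreme configuration maximizing $g_b$. By (6), one of these at most $|D|-1$ configurations maximizes $\delta_f$.

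Suppose now that no uncertain fork is induced at all. Fix $u\ne v$ and $c\in U$. By Lemma 3, either $(S_u,a,b,c)$ is rising for no $b$, or it is falling for no $b$. So all the functions $g_b$ are monotone in $w_{(u,c)}$ in the same direction, and by (6) so is $\delta_f$. Its minimum and maximum are attained at the two opposite extreme configurations given by these directions. □

### 3.3 The hard cases

We use the NP-complete problems SET COVER and CLIQUE [10]. By Lemma 1, the fork itself may serve as a constraint. In both reductions all numbers are polynomially bounded, and only the center of the fork has uncertain weights. Neither reduction needs $\mathcal L$ to be tractable.

**Lemma 5.** *If $\mathcal L$ induces an uncertain narrow fork, then POSS is strongly NP-hard and NEC is strongly coNP-hard.*

*Proof.* Write the fork as $R=\{(1,c),(1,d'),(0,c),(0,d)\}$. For variables $x,y$, introduce a new variable $u$ and the constraints $R(x,u)$ and $R(y,u)$. Give $(u,c)$ a weight $t\ge0$, and give the other labels of $u$ weight 0. Then $x,y\in\{0,1\}$, and the cheapest feasible label of $u$ costs $t|x-y|$. So we can use terms $t|x-y|$ with interval coefficients $t$.

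Let $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ and $k$ be an instance of SET COVER. Take 0–1 variables $r$, $v$, $y_1,\dots,y_n$, $z_1,\dots,z_m$ and the objective
$$-(k+m)r+\sum_j y_j+\Big(m-\frac12\Big)v+\sum_i|z_i-v|+\sum_j t_j|r-y_j|+\sum_j\sum_{i\in S_j}t_{ij}|y_j-z_i|,$$
where all $t_j$ and $t_{ij}$ lie in $[0,k+m]$.

Suppose that $J$ is a cover with $|J|\le k$. Set $t_j=t_{ij}=k+m$ for $j\in J$, and set the other uncertain coefficients to 0. The labeling with $r=v=1$, all $z_i=1$, and $y_j=1$ exactly for $j\in J$, costs $|J|-k-\frac12$.

Consider any labeling with $v=0$. If it pays one of the coefficients $t_j,t_{ij}$ with $j\in J$, its cost is nonnegative. Otherwise $r$, all $z_i$, and all $y_j$ with $j\in J$ have the same value. The cost is nonnegative if this value is 0, and it is at least $|J|-k$ if the value is 1. Hence every optimal solution under this configuration has $v=1$.

Conversely, suppose that under some configuration an optimal solution has $v=1$, and let $J=\{j:y_j=1\}$. All $z_i$ equal 1, since otherwise changing $v$ to 0 would lower the cost. If some $i$ were not covered by $J$, then changing both $v$ and $z_i$ to 0 would change the cost by at most $-(m-\frac12)+(m-1)<0$. So $J$ is a cover. The solution costs at least $|J|-k-\frac12$, while the zero labeling costs 0. Therefore $|J|\le k$.

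Thus the following are equivalent: a cover of size at most $k$ exists; $(v,1)$ is possibly optimal; $(v,0)$ is not necessarily optimal. □

**Lemma 6.** *If $\mathcal L$ induces an uncertain fork that is not narrow, then POSS is strongly NP-hard.*

*Proof.* Let $R$ be the fork (1) with $b\ne b'$. The labels $d$ and $d'$ may coincide. Take a graph with $n$ nodes and $m$ edges, and an integer $k$ with $2\le k\le n$. Put $M=m+1$.

Introduce a variable $v$, a variable $u_i$ for each node $i$, and a variable $y_e$ for each edge $e$. Impose $R(v,u_i)$ for all $i$, and $R(y_e,u_i)$ whenever $i$ is an end of $e$. The weight $t_i$ of $(u_i,c)$ lies in $[0,M]$. The only other nonzero weights are
$$w_{(y_e,b')}=-1,\qquad w_{(v,b)}=-\binom k2,\qquad w_{(v,b')}=m-M(n-k).$$
There are three kinds of feasible solutions.

- If $v=b$, then all $u_i=d$ and no $y_e$ equals $b'$. Such solutions exist, and they cost $-\binom k2$.
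- If $v=b'$, then all $u_i=c$. The cheapest such solution has all $y_e=b'$ and costs $\sum_i t_i-M(n-k)$.
- If $v=a$, then each $u_i$ is $c$ or $d'$, and the set $K=\{i:u_i=c\}$ is arbitrary. The label $a$ is available to every $y_e$, and $b'$ is available exactly when both ends of $e$ lie in $K$. The least cost is $\sum_{i\in K}t_i-m(K)$, where $m(K)$ is the number of edges inside $K$.

So $(v,a)$ is possibly optimal if and only if, for some $K$ and some weights $t_i$,
$$\sum_{i\in K}t_i-m(K)\le-\binom k2\qquad\text{and}\qquad -m(K)\le\sum_{i\notin K}t_i-M(n-k).$$
The first inequality gives $m(K)\ge\binom k2$. The second gives $-m\le M(k-|K|)$, so $|K|\le k$. Hence $K$ is a clique of size $k$. Conversely, such a clique satisfies both inequalities with $t_i=0$ on $K$ and $t_i=M$ elsewhere. □

*End of the proof of Theorem 2.* Lemmas 5 and 6 give the hardness claims, and membership in NP and coNP was shown above. It remains to decide whether $\mathcal L$ induces a given fork $R$. We use the usual identification argument (compare [2]).

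Suppose that an instance induces $R$ on $(x,y)$, and choose one optimal solution for each of the four pairs. Merge all variables that agree in each of these four solutions, adding their weights. The variables $x$ and $y$ stay distinct, because of the pairs $(a,c)$ and $(a,d')$. Merging keeps the four solutions and creates no new ones, so the new instance still induces $R$. It has at most $|D|^4$ variables.

There are finitely many choices of such a variable set, of the distinct constraints used, and of four feasible labelings realizing $R$. For each choice we require the four labelings to be optimal, and every labeling with $(x,y)\notin R$ to be strictly worse. This is a homogeneous system of weak and strict linear inequalities in the weights and in the positive multiplicities of the constraints. Its solvability is decidable, and a rational solution can be scaled to an integer one. □

### 3.4 Two classes of problems on graphs

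#### 3.4.1 The minimum cost homomorphism problem

Let $H$ be a fixed undirected graph, possibly with loops. Let $D=U$ be its node set, and let $\mathcal L$ consist of its adjacency relation. The feasible solutions are then the homomorphisms of an input graph to $H$. The deterministic problem was classified in [12].

A *thick path* is obtained from the path on four nodes by replacing each node with a nonempty independent set and each edge with a complete bipartite graph. We count a single loopless node as a complete bipartite graph.

**Theorem 3.** *Assume P ≠ NP. For homomorphisms to $H$ with all labels uncertain:*

*(i) POSS is polynomially solvable if and only if every component of $H$ is a complete graph with all loops or a complete bipartite graph;*

*(ii) NEC is polynomially solvable if and only if every component of $H$ is one of these graphs or a thick path.*

*Proof.* Suppose that POSS or NEC is polynomially solvable. Then $\mathcal L$ is tractable and induces no narrow fork. Two nodes with a common neighbor must have comparable neighborhoods, since otherwise their two rows contain a narrow fork.

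Call a class of nodes joined by walks of even length a *side*. A bipartite component with an edge has two opposite sides. A nonbipartite component is a single side, opposite to itself. Let $a$ be a node with the largest neighborhood in its side. By induction along even walks, this neighborhood contains the neighborhood of every node of the side. So $a$ is adjacent to the whole opposite side. Applying this to both sides, we see that the neighborhoods within each side form a chain.

If such a chain has three distinct members, then there are nodes $a_0,a_1,a_2$ and $b_0,b_1,b_2$ such that $a_i$ is adjacent to $b_j$ exactly when $i\le j$. Take a path $x,z,y$. Give weight $2j$ to $(z,b_j)$, give weight $-i$ to $(x,a_i)$ and $(y,a_i)$, and forbid the other labels. The table of $(x,y)$ has the entry $|i-i'|$ at $(a_i,a_{i'})$, which yields the narrow fork (2). So every chain has at most two members.

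It follows that a bipartite component is complete bipartite or a thick path. A nonbipartite component has a node adjacent to all its nodes, including itself. Together with a loopless node, it would give an exclusion relation. So all nodes of the component have loops, and comparability of their neighborhoods makes it complete. Finally, an induced path $1,2,3,4$ in a thick path gives the fork $\{(3,2),(3,4),(1,2),(2,1)\}$. Both conditions are therefore necessary.

Conversely, let $H$ be as in (ii), and consider a connected input graph. Choosing the side used by one variable determines the sides used by all the others. We call this choice a *phase*. Different phases give each variable disjoint sets of labels. Within a phase, the labels of a variable fall into at most two classes with equal neighborhoods, and feasibility depends only on the classes. Choosing the classes is trivial or is a weighted independent set problem in a bipartite graph. Hence $\mathcal L$ is tractable.

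Now consider a relation induced on $(x,y)$. If $x$ and $y$ lie in different components of the input graph, it is a Cartesian product and so is not a fork. Otherwise, two pairs sharing a row or a column come from the same phase. Two labels of $y$ in the same class that both occur in optimal solutions are interchangeable, so they have equal columns. A narrow fork would need three different columns in one phase, which is impossible. Under condition (i) each variable has only one class per phase, whereas in every fork the columns $c$ and $d'$ differ and belong to one phase. Theorem 2 completes the proof. □

The graphs in (i) are the same as those on the polynomial side of the dichotomy for counting homomorphisms [5].

#### 3.4.2 Edge selection problems

Let $D=U=\{0,1\}$ and let $\mathcal L$ consist of relations. Denote by $\mathcal P_2(\mathcal L)$ the restriction of $\mathcal P(\mathcal L)$ in which every variable occurs at most twice in the constraints. The variables can then be seen as edges of a graph, and each constraint says which sets of edges may be selected at one node. Assignments, perfect matchings and factors have this form. Problem $\mathcal P_2(\mathcal L)$ may be easy although $\mathcal L$ is not tractable, so a separate classification is needed.

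A relation *splits* if, after reordering its coordinates, it is a Cartesian product of unary and binary relations. By [3], a set of Boolean relations is tractable in two cases only: all its members are closed under $\wedge$ and $\vee$, or all are conjunctions of equalities, disequalities and constants.

**Theorem 4.** *Assume P ≠ NP, and let $\mathcal L$ be a finite set of Boolean relations. If $\mathcal L$ is tractable, or if all its relations split, then the deviation interval of any element in $\mathcal P_2(\mathcal L)$ is computable in polynomial time. Otherwise POSS and NEC for $\mathcal P_2(\mathcal L)$ are NP-hard under Turing reductions.*

We need one structural lemma. Related case distinctions appear for decision problems in [6] and for counting problems in [17]. A *literal* is a variable or its complement.

**Lemma 7.** *Suppose that a Boolean relation $R$ does not split. Then, for some rational weights, the set of its minimum weight tuples, projected on some three coordinates, is described by*
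$$\ell_1=\ell_2=\ell_3\qquad\text{or by}\qquad \ell_1+\ell_2+\ell_3=1,$$
*where $\ell_1,\ell_2,\ell_3$ are literals of these coordinates.*

*Proof.* Assume that neither relation can be obtained. We show that $R$ splits.

Fix a coordinate $j$ that is not constant on $R$, and let $w$ be a vector of weights of the other coordinates. For $s=0,1$, let $A_s(w)$ be the set of tuples minimizing $w\cdot x$ subject to $x_j=s$. Let $h_j(w)$ be the minimum for $s=1$ minus the minimum for $s=0$. If coordinate $j$ gets weight $-h_j(w)$, then the set of all minimizers is $A_0(w)\cup A_1(w)$.

The hyperplanes on which two tuples with equal $j$th coordinates have the same weight cut the space of vectors $w$ into cells. Inside a cell, $A_1=\{X\}$ and $A_0=\{Y\}$. By our assumption, $X$ and $Y$ differ in at most one coordinate besides $j$. So on this cell $h_j$ equals $0$, or it equals $\pm w_i$ for some $i$. In the latter case we say that the cell has *type* $i$.

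Two cells of different types $i$ and $k$ cannot share a facet. Indeed, take a rational point in the relative interior of such a facet. Any two tuples in the same set $A_s$ differ by a vector normal to the facet. Three 0–1 vectors are never collinear, so $|A_s|\le2$. If both sets had two members, the two differences would be equal, and $X-Y$ would be the same in both cells. Hence there are exactly three minimizers. One of them differs from the other two in the coordinates $\{j,i\}$ and $\{j,k\}$, respectively. They give a relation $\ell_1+\ell_2+\ell_3=1$, a contradiction.

So across every boundary facet of the union of the closed cells of type $i$, the function $h_j$ changes from $\pm w_i$ to $0$. By continuity, this boundary lies in the hyperplane $w_i=0$. If the union is nonempty, it therefore contains one of the half-spaces $w_i>0$ and $w_i<0$. Such half-spaces for two different coordinates overlap, so at most one type occurs. Thus $h_j$ depends on at most one weight.

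If $h_j$ depends on $w_i$, then for some weights there are exactly two minimizers, differing in $\{i,j\}$. Then $h_i$ depends on $w_j$. Hence the coordinates can be partitioned into blocks of size at most two, such that each $w_j+h_j$ depends only on the weights in the block of $j$. A constant coordinate forms its own block.

All minimizers have $x_j=1$ exactly when $w_j+h_j<0$, and all have $x_j=0$ exactly when $w_j+h_j>0$. Every $X\in R$ is the unique minimizer for the weights $w_i=1-2X_i$. Choose a tuple of $R$ for each block, and use its weights on that block. The resulting minimizer agrees with the chosen tuple on every block. So $R$ is the product of its projections on the blocks. □

*Proof of Theorem 4.* If $\mathcal L$ is tractable, apply Theorem 2(a).

*All relations split.* Replace each constraint with its factors. The instance falls into paths and cycles, so the deterministic problem is solved by dynamic programming. Let $f=(v,a)$ and let $b$ be the other label. We may assume that both labels of $v$ are feasible. It suffices to maximize $g=F_{(v,a)}-F_{(v,b)}$, because the minimum is obtained by exchanging $a$ and $b$. Only the component of $v$ matters. The weights of $v$ enter $g$ additively, so we optimize them separately and omit them below.

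Close a path into a cycle with the relation $\{0,1\}^2$, and absorb the unary relations into binary ones. Cut the cycle at $v$. This gives a sequence $x_0,\dots,x_n$ in which $x_0$ and $x_n$ are copies of $v$.

Every binary Boolean relation is closed under $\wedge$ and $\vee$, either as it stands or after complementing its second coordinate. Complementing variables in order, we may therefore assume that all the relations are closed. We may also assume that, for some $s\in\{0,1\}$, the choice $v=a$ means $(x_0,x_n)=(1,s)$ and the choice $v=b$ means $(x_0,x_n)=(0,1-s)$.

The function $g$ depends only on the differences $\omega_i=w_{(x_i,1)}-w_{(x_i,0)}$ for $0<i<n$, and these range over independent intervals. For $1\le p\le n$, let $\omega^p$ take the largest values for $i<p$ and the smallest values for $i\ge p$. We claim that one of these $n$ vectors maximizes $g$.

Let $\omega^*$ be a maximizer, and let $Y$ be a best sequence with $v=b$ under $\omega^*$. If $s=1$, put $p=n$. If $s=0$, let $p$ be the first index with $Y_p=1$. Let $X$ be a best sequence with $v=a$ under $\omega^p$. Define two more sequences.

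- If $s=1$, put $X'=X\vee Y$ and $Y'=X\wedge Y$.
- If $s=0$, let $X',Y'$ agree with $X,Y$ before position $p$, and with $X\wedge Y,\ X\vee Y$ from position $p$ on. Since $Y_p=1$, neither sequence changes at position $p$.

In both cases $X'$ is feasible with $v=a$, and $Y'$ is feasible with $v=b$. Moreover $X-Y'=X'-Y$. On the positions $0<i<n$, this vector is nonnegative before $p$ and nonpositive from $p$ on. Hence
$$g(\omega^p)\ \ge\ \omega^p\cdot(X-Y')\ =\ \omega^p\cdot(X'-Y)\ \ge\ \omega^*\cdot(X'-Y)\ \ge\ g(\omega^*),$$
which proves the claim.

*The remaining case.* Now $\mathcal L$ is not tractable, and a single constraint induces one of the two relations of Lemma 7. In all the gadgets below, the distinguished variables occur once and the other variables occur at most twice. So the substitution of Lemma 1 preserves the bound on occurrences.

Suppose that we obtain $\ell_1=\ell_2=\ell_3$. If two literals have opposite signs, then leaving the third variable unattached gives a disequality, with which we can remove the complementations. So ternary equality is induced. A variable with many occurrences can then be replaced with a tree of equalities. Hence the deterministic problem $\mathcal P_2(\mathcal L)$ is NP-hard. By the argument at the beginning of Section 3, so are POSS and NEC.

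Suppose that we obtain $\ell_1+\ell_2+\ell_3=1$. Two of the literals have the same sign, and forcing the third to be 0 gives a disequality. So $x_1+x_2+x_3=1$ is induced. Joining copies of this relation by disequalities, and forcing unused variables to 0, we can express $x_1+\dots+x_r=1$ for every $r$ by a gadget of size $O(r)$. We can thus express the assignment problem, for which POSS is NP-hard [14, Theorem 3].

For NEC, take such an instance with integer endpoints and a distinguished edge $e$. We may assume that some assignment uses $e$ and some avoids it. The number
$$\mu=\min_{\mathbf w\in\Gamma}\big(F_{(e,1)}(\mathbf w)-F_{(e,0)}(\mathbf w)\big)$$
is attained at a configuration $\mathbf w_X^-$, so it is an integer. The element $(e,1)$ is possibly optimal if and only if $\mu\le0$, that is, $\mu-\frac12<0$. This holds if and only if $(e,0)$ is not necessarily optimal after the interval of $(e,1)$ is shifted down by $\frac12$. □

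## 4 Fuzzy problems with local constraints

Suppose now that the weights of the uncertain labels are fuzzy intervals. We assume that their $\lambda$-cuts have rational endpoints computable in polynomial time for rational $\lambda$, as is the case for trapezoidal fuzzy intervals with rational parameters. Let $[\underline\delta_f^\lambda,\overline\delta_f^\lambda]$ be the deviation interval for the $\lambda$-cuts. By [14], the degrees of possible and necessary optimality of $f$ are
$$\Pi(f)=\sup\{\lambda:\underline\delta_f^\lambda=0\},\qquad \mathrm N(f)=1-\inf\{\lambda:\overline\delta_f^\lambda=0\},$$
where a degree is 0 if the corresponding set is empty.

**Corollary 1.** *In each setting of Theorems 2–4, if POSS is polynomially solvable, then $\Pi(f)$ can be computed with error at most $\epsilon$ in time polynomial in the input size and $\log\epsilon^{-1}$. Otherwise it is NP-hard to compute $\Pi(f)$ with error less than $\frac12$. The same holds for NEC and $\mathrm N(f)$.*

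*Proof.* The cuts are nested, so both conditions are monotone in $\lambda$ and the binary search of [14] applies. For ordinary intervals each degree is 0 or 1 and gives the answer to the corresponding decision problem. □

In case (a) of Theorem 2 we get more. The directions of monotonicity do not depend on the intervals, so they are the same for all $\lambda$. Once they are known, each cut of the fuzzy deviation interval of $f$ is obtained by solving four deterministic problems.

## 5 Conclusions

Assuming P ≠ NP, we have classified the possible and the necessary optimality of elements for all finite constraint languages over finite label sets, with independent weights on the variable–label pairs. If the deterministic problem is easy, uncertain forks are the only obstacle to possible optimality, and uncertain narrow forks are the only obstacle to necessary optimality. For edge selection problems with Boolean relations there is exactly one further polynomial case. Its instances decompose into paths and cycles, and a linear number of extreme configurations suffices.

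Theorem 2 uses the freedom to attach many constraints to one variable and to weight each label separately. It does not cover global constraints, such as those defining spanning trees. We also leave open the case of three or more labels with two occurrences per variable, and the case in which several elements share one uncertain weight.
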